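# A Necessary and Sufficient Condition for the Consistency of Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes (VB) fits latent variable models by maximizing a lower bound on the evidence. It is known to be consistent when the bound is tight, meaning that its gap is $o(n)$. In practice the bound is usually loose, and one hopes that consistency survives. We study this question for models with i.i.d. local latent variables in which the bound is tight at a single parameter value, such as one where a set of weights vanishes. We prove three results. (1) VB is consistent throughout the model if and only if the bound is tight throughout the model. This holds for mean-field, structured, and amortized families alike. (2) With bounded scores, the gap gives a finite-sample lower bound on the worst-case estimation error. (3) In a large class of analytic models for discrete data, a loose bound makes VB inconsistent at almost every parameter. The main tool is a Harnack inequality for the gap, in which the sample size plays the role of time. We apply the results to sigmoid belief networks, generalized linear mixed models with a fixed group size, and variational autoencoders.

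Keywords: variational methods, consistency, evidence lower bound, latent variable models, Harnack inequality

## 1 Introduction

A latent variable model explains each observation by hidden quantities of its own, and it links the observations through a shared parameter. Its posterior can rarely be computed. Variational Bayes (VB) replaces the posterior with the nearest member of a tractable family (Jordan et al., 1999). This paper asks when the replacement still learns the truth.

We first fix notation. The observations $x_{1:n}$, the local latent variables $z_{1:n}$, and the global parameter $\theta$ have the joint distribution

$$p(\theta,x_{1:n},z_{1:n})=\pi(\theta)\prod_{i=1}^n p_\theta(x_i,z_i).$$

Let $P_\theta$ be the law of one observation and $p_\theta(x)$ its density. Over a family $\mathcal Q$ of distributions of $(\theta,z_{1:n})$, VB maximizes the *evidence lower bound*

$$\mathrm{ELBO}_n(q)=\log p(x_{1:n})-\mathrm{KL}\big(q\,\|\,p(\theta,z_{1:n}\mid x_{1:n})\big).$$

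The maximizer $q_n^*$ is the *VB posterior*. We write $\mathcal L_n$ for the maximum.

Wang and Blei (2019) proved that the VB posterior is consistent and asymptotically normal, provided the variational log likelihood behaves like a log likelihood around the truth. They concluded that a crude family need not cost consistency. Their theorem leaves open which models and families meet the proviso. In their mixture example, the local family contains the exact conditional. In their mixed model and block model examples, each local variable receives a growing amount of data.

The remaining case is the common one. Each local variable sees a fixed amount of data, and its conditional $p_\theta(z\mid x)$ lies outside the family. We show that VB then fails, under broad conditions and essentially whatever the family.

### 1.1 Main ideas

Table 1 collects the terms that we use.

**The variational gap.** For data from $P_{\theta_0}$, the *gap per observation* is

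$$\kappa_n(\theta_0)=\tfrac1n\,\mathbb E_{\theta_0}\big[\log p(x_{1:n})-\mathcal L_n\big].$$

We call $\theta_0$ *tight* if $\kappa_n(\theta_0)\to0$. Many models contain a tight parameter for a trivial reason. When the weights of a network are zero, for instance, the local variables decouple from the data and from each other. Such a point seems to say nothing about the rest of the model. We show that it constrains all of it.

**Deleting observations.** When VB is consistent, deleting an observation cannot increase the total gap, up to a vanishing error. Now take a large sample from a tight parameter. Rejection sampling thins it gradually into a sample from any other parameter, passing through the parameters in between. If VB is consistent along the way, the gap starts at $o(n)$ and stays there. So consistency spreads tightness across the model.

**Results.**

- Lemmas 1–3 turn this argument into a Harnack inequality for the gap.
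- Theorem 4 is the main theorem. If one parameter is tight, then VB is consistent almost everywhere if and only if every parameter is tight.
- Theorem 5 is a finite-sample version. It bounds the worst-case error from below by the gap.
- Theorem 7 treats analytic models for discrete data. Either the local approximation is exact everywhere, or VB misses almost every true parameter.
- Corollaries 8–10 apply these results to three standard classes of models.

| Name | Definition |
|---|---|
| Equivalent parameters | $[\theta_0]=\{\theta:P_\theta=P_{\theta_0}\}$ |
| Error | $e_n(\theta_0)=\mathbb E_{\theta_0}\int\operatorname{dist}(\theta,[\theta_0])\,q_n^*(d\theta)$ |
| VB is consistent at $\theta_0$ | $e_n(\theta_0)\to0$ |
| $\theta_0$ is tight | $\bar\kappa(\theta_0):=\limsup_n\kappa_n(\theta_0)=0$ |
| Regret | $W_n(\theta_0)=\mathbb E_{\theta_0}[\sum_i\log p_{\theta_0}(x_i)-\mathcal L_n]$ |

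**Table 1:** Glossary. Consistency is defined up to equivalence, so label switching and rotations do not count as errors.

**Related work.** Two lines of work are relevant. The first gives sufficient conditions for consistency. Alquier and Ridgway (2020), Yang et al. (2020), and Zhang and Gao (2020) bound the risk of VB from above by its approximation error. Nguyen et al. (2026) derive consistency from a bounded divergence to the posterior, and they note that this condition is not necessary. Hall et al. (2011) treat Poisson mixed models whose groups grow. Theorems 4 and 5 are converses to results of this kind.

The second line documents bias. Wang and Titterington (2004) and Frazier et al. (2021) prove inconsistency in particular state space models. Turner and Sahani (2011) observe that variational estimates drift toward parameters where the bound is tight. Shekhovtsov et al. (2022) characterize those parameters for autoencoders. Balke et al. (2026) expand the bias in terms of the gradient of the gap.

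The closest work is Westling and McCormick (2019). They identify the limit of a variational estimator through M-estimation, which reduces consistency to a population equation that must be checked model by model. They stress that a tight bound is not necessary, and they give an example. We show that it becomes necessary once the model has one tight parameter, and we do so without solving any variational problem.

Some of our tools are classical. The score identity in Lemma 2 is the one behind the Cramér–Rao bound. Integrating a differential inequality along a path in space and time follows Li and Yau (1986). The proof of Theorem 7 uses the linear response formula (Giordano et al., 2018; Westling and McCormick, 2019).

**This paper.** Section 2 proves the Harnack inequality. Section 3 contains the main theorems, and Section 4 applies them. Section 5 works through an example in closed form. Section 6 discusses the scope of the results. The appendix gives full proofs.

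## 2 The variational gap

### 2.1 Deleting an observation

We begin with conditions on the model.

**Assumption 1.**

1. (Prior mass) The parameter space $\Theta\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $\Delta$. The prior has support $\Theta$.
2. (Smoothness) The density $p_\theta(x)$ is positive and continuously differentiable in $\theta$. The score $s_\theta=\nabla_\theta\log p_\theta$ satisfies $|s_\theta(x)|\le S(x)$, where $\sup_\theta\mathbb E_\theta S^2<\infty$.
3. (Score tails) For some $a>0$, $\sup_\theta\mathbb E_\theta e^{2a|s_\theta|}<\infty$.

These conditions involve only the observed-data model. We need neither identifiability nor a nonsingular Fisher information. Assumption 1.3 enters only in Theorem 4. Assumptions 1.1 and 1.2 are in force throughout.

Next we describe the variational family. It may depend on the data, so we write $\mathcal Q(x_{1:n})$. We take the ELBO to have a measurable maximizer for each $n\ge0$, with $\mathcal L_0>-\infty$. The next assumption is also in force throughout.

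**Assumption 2.**

1. (Symmetry) Permuting the observations permutes the local variables in the members of the family.
2. (Deletion) If $q\in\mathcal Q(x_{1:n})$, then its marginal on $(\theta,z_{1:n-1})$ belongs to $\mathcal Q(x_{1:n-1})$.
3. (Insertion) Each $q\in\mathcal Q(x_{1:n-1})$ has an extension $q\otimes r\in\mathcal Q(x_{1:n})$ such that $\sup_\theta\mathrm{KL}(r\,\|\,p_\theta(\cdot\mid x_n))\le B(x_n)$, where $\sup_\theta\mathbb E_\theta B^2<\infty$.

Symmetry and deletion hold for mean-field families, for structured families $q(\theta)\prod_i r_i(z_i\mid\theta)$, and for amortized families $q(\theta)\prod_i r_\phi(z_i\mid x_i)$. Insertion is a moment condition. We assume nothing about the smoothness or the size of the family.

Put $\bar B=B+\Delta S$.

**Lemma 1.** *The quantity*

$$D_n=\int\log p_\theta(x_n)\,q_n^*(d\theta)-(\mathcal L_n-\mathcal L_{n-1})$$

*satisfies $0\le D_n\le\bar B(x_n)$.*

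*Proof sketch of Lemma 1.* The marginal of $q_n^*$ is a candidate for $n-1$ observations. An extension of $q_{n-1}^*$ is a candidate for $n$ observations. See Appendix A. ∎

### 2.2 A Harnack inequality

The sign of $D_n$ lets us compare two changes in the regret, one in the parameter and one in the sample size. For $A>0$, define

$$\epsilon_{n,A}(\theta)=\mathbb E_\theta\Big[(S(x_n)+A)\,S(x_n)\int\operatorname{dist}(\vartheta,[\theta])\,q_n^*(d\vartheta)\Big],\qquad \tau(A)=\sup_\theta\mathbb E_\theta\big[(|s_\theta|-A)_+\bar B\big].$$

The first term vanishes in the limit wherever VB is consistent. The second measures the tails of the score.

**Lemma 2.** *The regret has the following properties.*

1. *For each $\theta$, $0\le W_n(\theta)-n\kappa_n(\theta)=o(n)$.*
2. *There is a constant $C$ such that $|W_n-W_{n-1}|\le C$ and $W_n/n$ is $C$-Lipschitz, for all $n\ge1$.*
3. *Along a unit-speed segment $\theta_t$ in $\Theta$, for almost every $t$,*

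$$\Big|\frac{d}{dt}W_n(\theta_t)\Big|\le n\Big\{A\big(W_n(\theta_t)-W_{n-1}(\theta_t)\big)+\epsilon_{n,A}(\theta_t)+\tau(A)\Big\}.\tag{1}$$

*Proof sketch of Lemma 2.* Up to the estimation error, the increment of $W_n$ is $\mathbb E D_n$ and its gradient is $n\,\mathbb E[s_\theta(x_n)D_n]$. Since $D_n\ge0$, the first controls the second. See Appendix B. ∎

**Lemma 3.** *Suppose VB is consistent at almost every point of the segment from $\theta$ to $\theta'$. Then, for every $A>0$,*

$$\bar\kappa(\theta')\le e^{A|\theta-\theta'|}\big(\bar\kappa(\theta)+\tau(A)/A\big).$$

*Proof sketch of Lemma 3.* Move along the segment while deleting each observation at rate $A$. The deletions cancel the first term on the right of (1). See Appendix C. ∎

## 3 Consistency of variational Bayes

### 3.1 General variational families

We can now state the main theorem.

**Theorem 4.** *(Consistency is equivalent to tightness.) Let Assumptions 1 and 2 hold.*

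1. *VB is consistent at every tight parameter.*
2. *On each segment that joins a tight parameter to one that is not tight, VB is inconsistent on a set of positive length.*
3. *If at least one parameter is tight, then the following are equivalent:*
   - *(a) VB is consistent at Lebesgue-almost every parameter;*
   - *(b) VB is consistent at every parameter;*
   - *(c) every parameter is tight.*

*Proof sketch of Theorem 4.* Part 1 is the known direction. For part 2, $\tau(A)$ decays exponentially, so letting $A\to\infty$ in Lemma 3 carries tightness across a fixed distance. Part 3 follows by integrating over segments. See Appendix D. ∎

Because consistency is defined up to equivalence, failure here means that VB keeps mass on the wrong data distributions. Enlarging the family does not remove this failure unless it makes every parameter tight.

The next theorem quantifies the effect. Its constants do not depend on the family, so it also applies to a family chosen with the sample size in mind.

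**Theorem 5.** *(The gap bounds the error from below.) Suppose $|s_\theta(x)|\le L$ for all $\theta$ and $x$. Let $N=\lceil2ne^{L\Delta}\rceil$, and let $I$ be the segment from $\theta^\circ$ to $\theta$. Then*

$$\max_{n\le m\le N}\ \sup_{\vartheta\in I}\ e_m(\vartheta)\ \ge\ \frac{(1-e^{-n/4})\,n\kappa_n(\theta)-W_N(\theta^\circ)-3L^2\Delta^2}{3LN}.$$

*Proof sketch of Theorem 5.* Repeat the proof of Lemma 3 with $A=L$, and keep the error terms. See Appendix D. ∎

When $W_N(\theta^\circ)=O(\log N)$, the usual parametric regret, the worst-case error is at least $c\sup_\theta\kappa_n(\theta)-O(\log n/n)$.

Both theorems extend to objectives of the form $-\mathrm{KL}(q\,\|\,\pi)+\sum_i\int m(\theta;x_i)\,q(d\theta)$, where $0\le\log p_\theta(x)-m(\theta;x)\le B(x)$. Lemma 1 is immediate for such an objective, and its gap dominates $\mathrm{KL}(q\,\|\,p(\theta\mid x_{1:n}))$. Apart from symmetry, the proofs use nothing else. This covers importance weighted bounds (Burda et al., 2016) and the "VB ideal" of Wang and Blei (2019).

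### 3.2 Inconsistency at almost every parameter

Theorem 4 gives inconsistency on a set of positive measure. For the classical families we can often show that this set has full measure. Write

$$F(\theta,r;x)=\mathrm{KL}\big(r\,\|\,p_\theta(\cdot\mid x)\big).$$

**Assumption 3.** The family consists of all products $q(\theta)\prod_i r_i(z_i)$ with $q\in\mathcal Q_0$ and $r_i\in\mathcal R$.

1. (Global family) Each point mass in $\Theta$ is a weak limit of members of $\mathcal Q_0$ with $\mathrm{KL}(q\,\|\,\pi)<\infty$.
2. (Local family) For $r\in\mathcal R$, $F$ is finite and
$$|F(\theta',r;x)-F(\theta,r;x)|\le H(x)\,(1+F(\theta,r;x))\,|\theta'-\theta|,$$
where $\sup_\theta\mathbb E_\theta H^2<\infty$.

Define the *local gap* and the population objective by

$$G(\theta,x)=\inf_{r\in\mathcal R}F(\theta,r;x),\qquad J(\theta_0,\theta)=\mathrm{KL}(P_{\theta_0}\|P_\theta)+\mathbb E_{\theta_0}G(\theta,x).$$

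The next lemma is a Bayesian form of the M-estimation argument of Westling and McCormick (2019).

**Lemma 6.** *Under Assumption 3, $\kappa_n(\theta_0)\to\min_\theta J(\theta_0,\theta)$, and the VB posterior concentrates on the set of minimizers. In particular, $\theta_0$ is tight if and only if $G(\theta,\cdot)=0$ almost everywhere for some $\theta\in[\theta_0]$.*

*Proof sketch of Lemma 6.* Apply a uniform law of large numbers. See Appendix E. ∎

For these families, then, condition (c) of Theorem 4 says that every distribution in the model has a parameterization with no local approximation error.

Now let $\mathcal R=\{r_\eta:\eta\in\mathcal E\}$, with $\mathcal E\subset\mathbb R^k$ open, and write $F(\theta,\eta;x)$. Subscripts on $F$ denote derivatives. We call $\eta$ *stationary* at $(\theta,x)$ if $F_\eta=0$.

**Assumption 4.** The sample space is finite. The model extends to an open convex set $\Omega\supset\Theta$, on which $p_\theta(x)>0$ and both $p_\theta(x)$ and $F$ are real analytic.

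1. (Compactness) The infimum defining $G$ is attained. As $\theta$ ranges over a compact subset of $\Omega$, the stationary points stay in a compact subset of $\mathcal E$.
2. (Nondegeneracy) At a stationary point, no vector $v\ne0$ satisfies both $F_{\eta\eta}v=0$ and $F_{\theta\eta}v=0$.
3. (Decoupling) There is a point $\theta^\circ\in\overline\Omega$ such that, as $\theta\to\theta^\circ$ in $\Omega$, the score stays bounded and the largest stationary value of $F$ tends to zero.

Nondegeneracy holds if the local problem has a positive definite Hessian. It also holds if $F_{\theta\eta}$ is injective, and then the local problem may have many optima. The point $\theta^\circ$ need not lie in the support of the prior.

Say that VB *misses* a set if the VB posterior mass of some neighborhood of the set tends to zero in probability.

**Theorem 7.** *(Exact everywhere or wrong almost everywhere.) Let Assumptions 3 and 4 hold. Either $G$ vanishes identically on $\Omega$, or the following hold for almost every true parameter $\theta_0\in\Theta$.*

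1. *No choice of local minimizers $\eta_x$ of $F(\theta_0,\cdot\,;x)$ satisfies*
$$\sum_xp_{\theta_0}(x)\,F_\theta(\theta_0,\eta_x;x)=0.\tag{2}$$
2. *VB misses $\theta_0$.*
3. *If the Fisher information is nonsingular at some point of $\Omega$, then VB misses all of $[\theta_0]$.*

*Proof sketch of Theorem 7.* If (2) holds on a set of positive measure, it holds identically along some analytic branches of local minimizers. Such branches can usually end, when a minimum merges with a saddle. But differentiating (2) bounds a sum of positive semidefinite linear response matrices, and this rules out a merger. The branches therefore continue all the way to $\theta^\circ$. Along them the expected gap $g$ obeys $|g'|\le Lg$, which forces $g=0$. See Appendix F. ∎

### 3.3 The condition of Wang and Blei

The variational log likelihood is $M_n(\theta)=\sum_i\{\log p_\theta(x_i)-G(\theta,x_i)\}$. Wang and Blei (2019) assume that it is locally asymptotically normal at $\theta_0$, with a centering that is bounded in probability.

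In the setting of Theorem 7, $G$ is Lipschitz and hence differentiable at almost every $\theta_0$. At such a point,

$$M_n(\theta_0+h/\sqrt n)-M_n(\theta_0)=-\sqrt n\,h^\top\mathbb E_{\theta_0}\nabla G(\theta_0,x)+o_P(\sqrt n).$$

So their condition, at the usual rate, requires (2). It fails at almost every parameter unless the local family is exact.

## 4 Applications

We now treat three classes of models. In each, $\Theta$ is a compact box and the prior has a continuous positive density. The global family is any family that satisfies Assumption 3.1, such as the mean-field family.

### 4.1 Sigmoid belief networks

These networks were an early use of mean-field inference (Saul et al., 1996). Binary units $v_j$ sit on a directed acyclic graph, with

$$P(v_j=1\mid v_{\mathrm{pa}(j)})=\operatorname{logit}^{-1}\Big(h_j+\sum_{k\in\mathrm{pa}(j)}w_{jk}v_k\Big).$$

Some units are observed and the rest are hidden. The parameter is $\theta=(h,w)$, and $\mathcal R$ consists of products of Bernoulli distributions. Call two hidden units *coupled* if one is a parent of the other or if they share a child.

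**Corollary 8.** *If no two hidden units are coupled, VB is consistent at every parameter. Otherwise VB misses almost every true parameter $\theta_0$. In the second case, if the Fisher information is nonsingular somewhere, VB misses $[\theta_0]$ for almost every $\theta_0$.*

*Proof sketch of Corollary 8.* The intercepts of the hidden units make $F_{\theta\eta}$ injective, and the network decouples at $w=0$. See Appendix G. ∎

### 4.2 Generalized linear mixed models

Each observation is now a group $x=(w_j,y_j)_{j\le m}$ of fixed size $m$. It has a random intercept $z\sim\mathcal N(0,\sigma^2)$. Given $z$ and the covariates $w_j$, the responses are independent with linear predictors $\beta^\top w_j+z$. The law of the covariates does not depend on $\theta=(\beta,\sigma)$, and $\sigma>0$ on $\Theta$. The local family consists of all Gaussians.

**Corollary 9.**

1. *In the logistic model with finitely many covariate values, VB misses almost every true parameter.*
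2. *In the Poisson log-linear model with bounded covariates, for each $\beta_0$, VB misses the true parameter $(\beta_0,\sigma_0)$ for all but finitely many $\sigma_0$.*

*Proof sketch of Corollary 9.* Part 1 follows from Theorem 7. In part 2 the sample space is infinite. We show directly that the expected variational score for $\sigma^2$ is analytic and not identically zero. See Appendix H. ∎

Apart from the bound on the covariates, part 2 is the regime simulated by Wang and Blei (2019): Poisson responses, groups of size ten, and a growing number of groups. The consistency proved by Hall et al. (2011) for growing groups thus does not extend to any fixed group size.

### 4.3 Variational autoencoders

Let $z\sim\nu=\mathcal N(0,I)$ and $x\mid z\sim\mathcal N(f_\theta(z),I)$ (Kingma and Welling, 2014). Assume that $f$ is bounded and continuously differentiable in $\theta$, with $|\nabla_\theta f_\theta(z)|\le C(1+|z|)$. Networks with tanh hidden layers qualify.

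The family is $q(\theta)\prod_ir_\phi(z_i\mid x_i)$. Here $r_\phi$ ranges over any class of Gaussian encoders that contains the constant encoder $\nu$ and satisfies $\mathrm{KL}(r_\phi(\cdot\mid x)\,\|\,\nu)\le C(1+|x|)^C$.

**Corollary 10.** *Suppose the model contains a constant decoder and a decoder that is not almost everywhere constant. Then VB is inconsistent on a set of parameters of positive measure.*

*Proof sketch of Corollary 10.* The first decoder is tight and the second is not. Theorem 4 applies. See Appendix I. ∎

## 5 An example in closed form

A small model shows the role of the tight parameter. Let

$$x=\mu+\gamma\,(z^{(1)}+z^{(2)})+\varepsilon,$$

where $z^{(1)},z^{(2)},\varepsilon$ are independent standard normals. Use factorized Gaussians for the two latent variables, and put $t=\gamma^2$. Their conditional precision matrix has diagonal entries $1+t$ and determinant $1+2t$. Hence

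$$G=\log(1+t)-\tfrac12\log(1+2t).$$

First suppose that $\gamma\ne0$ is known. The gap is a positive constant, so no parameter is tight. Yet Lemma 6 shows that VB is consistent for $\mu$. The hypothesis of Theorem 4.3 therefore cannot be dropped. The consistent example of Westling and McCormick (2019, Section 3.1) also has a constant gap.

Now let $\gamma$ range over an interval $[0,\bar\gamma]$. The value $\gamma=0$ is tight, so Theorem 4 predicts failure. Indeed,

$$J(\theta_0,\theta)=\frac{1+2t_0+(\mu-\mu_0)^2}{2(1+2t)}+\log(1+t)+\text{const}.$$

For $t_0>0$, the minimizer $t^*$ satisfies

$$\frac{t^*}{t_0}=\frac{2(1+t^*)}{3+4t^*}\in\Big(\frac12,\frac23\Big).$$

VB loses at least a third of the latent variance, however large the sample.

## 6 Discussion

A vanishing gap has served as a convenient sufficient condition for the consistency of VB. We showed that one tight parameter makes it necessary as well. The cause is the sign of the gap, which is shared by every method that maximizes a lower bound. In such models, a consistent method must either close the gap or use a different criterion. The indirect inference correction of Balke et al. (2026) takes the second route.

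The results have limits. They concern global maximizers of the ELBO on a compact parameter space, and they do not say that the bias is large in a given application. For general families we prove inconsistency on a set of positive measure. Full measure needs the structure of Theorem 7 or Corollary 9.

Two questions remain. One is whether Theorem 7 extends to continuous data when the local problem has several optima. The other is whether the deletion argument has an analogue for time series and sparse networks.

# Appendix

Constants $C$ and $c$ may change from line to line. We use the following uniform law of large numbers. Suppose $j(\theta,x)$ is integrable and is Lipschitz in $\theta\in\Theta$ with an integrable constant. Then $\sup_\theta|n^{-1}\sum_ij(\theta,x_i)-\mathbb Ej(\theta,x)|\to0$ in $L^1$. This follows from the ordinary law on a finite net.

## A Proof of Lemma 1

Let $q\in\mathcal Q(x_{1:n})$ have marginal $q_-$ on $(\theta,z_{1:n-1})$. The chain rule for KL divergence gives

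$$\mathrm{ELBO}_n(q)=\mathrm{ELBO}_{n-1}(q_-)+\mathbb E_q\log p_\theta(x_n)-\mathbb E_q\mathrm{KL}\big(q(z_n\mid\theta,z_{1:n-1})\,\|\,p_\theta(z_n\mid x_n)\big).$$

First take $q=q_{n-1}^*\otimes r$, as in the insertion condition. Then

$$\mathcal L_n\ge\mathcal L_{n-1}+\mathbb E_{q_{n-1}^*}\log p_\theta(x_n)-B(x_n).$$

In particular each $\mathcal L_n$ is finite. The function $\theta\mapsto\log p_\theta(x_n)$ oscillates by at most $\Delta S(x_n)$, so $D_n\le\bar B(x_n)$.

Next take $q=q_n^*$. The deletion condition gives $\mathrm{ELBO}_{n-1}(q_-)\le\mathcal L_{n-1}$, and the last KL divergence is nonnegative. So $D_n\ge0$. ∎

## B Proof of Lemma 2

The difference $W_n(\theta)-n\kappa_n(\theta)$ is the KL divergence from $P_\theta^n$ to the prior predictive law, so it is nonnegative. Restricting the evidence integral to the ball $U_\delta$ of radius $\delta$ around $\theta$ gives

$$\log p(x_{1:n})\ge\sum_i\log p_\theta(x_i)-\delta\sum_iS(x_i)+\log\pi(U_\delta).\tag{3}$$

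Take expectations, divide by $n$, and let $n\to\infty$ and then $\delta\to0$. This proves part 1.

For the other parts, put

$$T_n=\sum_{i\le n}\log p_\theta(x_i)-\mathcal L_n,\qquad R_n=\log p_\theta(x_n)-\int\log p_\vartheta(x_n)\,q_n^*(d\vartheta).$$

Then $T_n-T_{n-1}=R_n+D_n$. Almost surely, $p_{\theta'}(x_n)=p_\theta(x_n)$ for all $\theta'$ in a countable dense subset of $[\theta]$. Hence

$$|R_n|\le S(x_n)\int\operatorname{dist}(\vartheta,[\theta])\,q_n^*(d\vartheta)\le\Delta S(x_n).\tag{4}$$

The distance here is jointly measurable in $(\vartheta,\theta)$, because the relation $P_\vartheta=P_\theta$ is closed. Taking expectations gives

$$W_n(\theta)-W_{n-1}(\theta)=\mathbb E_\theta[R_n+D_n].\tag{5}$$

Now let $\theta_t$ have unit direction $u$. For fixed data, the derivative of $T_n\prod_ip_{\theta_t}(x_i)$ in $t$ is

$$(1+T_n)\sum_iu^\top s_{\theta_t}(x_i)\ \prod_ip_{\theta_t}(x_i).$$

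We have $|T_n|\le|\mathcal L_0|+\sum_i(\bar B+\Delta S)(x_i)$. By the Cauchy–Schwarz inequality, the derivative is integrable over $t$ and the data. Fubini's theorem shows that $W_n(\theta_t)$ is absolutely continuous and that we may differentiate under the integral for almost every $t$. The same argument, applied to $\int p_{\theta_t}=1$, gives $\mathbb E_{\theta_t}u^\top s_{\theta_t}=0$.

The variable $T_n$ is symmetric in the observations, and $T_{n-1}$ is independent of $x_n$. Therefore

$$\frac d{dt}W_n(\theta_t)=n\,\mathbb E_{\theta_t}\big[u^\top s_{\theta_t}(x_n)\,T_n\big]=n\,\mathbb E_{\theta_t}\big[u^\top s_{\theta_t}(x_n)(R_n+D_n)\big].\tag{6}$$

Part 2 follows from (4), (5), (6), and Lemma 1.

For part 3, Lemma 1 and (5) give

$$\mathbb E\big[|s_{\theta_t}(x_n)|D_n\big]\le A\,\mathbb ED_n+\tau(A)\le A(W_n-W_{n-1})+A\,\mathbb E|R_n|+\tau(A).$$

Insert this into (6) and apply (4). ∎

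## C Proof of Lemma 3

Let $\theta_t$, $0\le t\le\ell$, run from $\theta$ to $\theta'$ at unit speed. Fix an integer $N$, and let $N_t\sim\mathrm{Binomial}(N,e^{-At})$. For any function $f$ on $\{0,\dots,N\}$,

$$\frac d{dt}\mathbb Ef(N_t)=-A\,\mathbb E\big[N_t\{f(N_t)-f(N_t-1)\}\big].$$

Terms with the factor $N_t=0$ are read as zero. The function $t\mapsto\mathbb EW_{N_t}(\theta_t)$ is a finite sum of absolutely continuous functions, and $W_0$ is constant. By (1),

$$\frac d{dt}\mathbb EW_{N_t}(\theta_t)\le\mathbb E\big[N_t\,\epsilon_{N_t,A}(\theta_t)\big]+Ne^{-At}\tau(A).$$

Integrating gives

$$\mathbb EW_{N_\ell}(\theta')\le W_N(\theta)+\int_0^\ell\mathbb E\big[N_t\,\epsilon_{N_t,A}(\theta_t)\big]\,dt+\frac{N\tau(A)}A.\tag{7}$$

So far we have not used consistency.

The functions $\epsilon_{m,A}$ are bounded uniformly in $m$ and $\theta$. Suppose VB is consistent at $\theta_t$. Then the integrated distance in $\epsilon_{m,A}(\theta_t)$ is bounded and tends to zero in probability. The other factor is integrable, with a law that does not depend on $m$. So $\epsilon_{m,A}(\theta_t)\to0$. By dominated convergence, the integral in (7) is $o(N)$.

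Take $N=\lceil ne^{A\ell}\rceil$. Then $\mathbb E|N_\ell-n|=O(\sqrt n)$. By Lemma 2.2, the left side of (7) is $W_n(\theta')+O(\sqrt n)$. Divide by $n$ and apply Lemma 2.1. ∎

## D Proofs of Theorems 4 and 5

**Theorem 4, part 1.** We use a standard argument; compare Ray and Szabó (2022). Fix $\epsilon>0$ and let $U=\{\theta:\operatorname{dist}(\theta,[\theta_0])\ge\epsilon\}$. The function $\theta\mapsto\mathrm{KL}(P_{\theta_0}\|P_\theta)$ is continuous and positive on this compact set. By the uniform law and (3), there is a $c>0$ such that $p(U\mid x_{1:n})\le e^{-cn}$ with probability tending to one.

On that event, the data processing inequality gives

$$\log p(x_{1:n})-\mathcal L_n\ge cn\,q_n^*(U)-\log2.$$

If $\theta_0$ is tight, the left side is $o_P(n)$. So $q_n^*(U)\to0$ in probability, and $e_n(\theta_0)\to0$.

**Theorem 4, part 2.** We have $y_+^2\le e^{2ay}/a^2$. Assumption 1.3 and the Cauchy–Schwarz inequality then give $\tau(A)\le Ce^{-aA}$.

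Suppose VB is consistent almost everywhere on a segment that starts at a tight parameter. Cut the segment into finitely many pieces of length $\ell<a$. If a piece starts at a tight parameter, Lemma 3 bounds $\bar\kappa$ at its end by $Ce^{-(a-\ell)A}/A$. Let $A\to\infty$. By induction over the pieces, the endpoint of the segment is tight.

**Theorem 4, part 3.** Part 1 shows that (c) implies (b), and (b) clearly implies (a).

Assume (a), and use polar coordinates around a tight parameter. Almost every ray meets the set of inconsistency in a set of length zero. By part 2, almost every parameter is tight. Such parameters are dense in $\Theta$, and $\bar\kappa$ is Lipschitz by Lemma 2. This gives (c). ∎

**Theorem 5.** Let $\bar e$ be the left side of the claimed bound. Take $S\equiv L$ and $A=L$. Then $\tau(A)=0$ and $\epsilon_{m,A}=2L^2e_m$. We apply (7) to the segment from $\theta^\circ$ to $\theta$.

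Since $\mathbb EN_t\ge2n$, the Chernoff bound gives $P(N_t<n)\le e^{-n/4}$. Also $e_m\le\Delta$. So the integral in (7) is at most

$$2L^2\int_0^\ell\big(Ne^{-Lt}\bar e+n\Delta e^{-n/4}\big)dt\le2LN\bar e+3L^2\Delta^2,$$

where we used $ne^{-n/4}\le4/e$.

By (4), (5), and $D_m\ge0$, we have $W_m(\theta)-W_{m-1}(\theta)\ge-Le_m(\theta)$. Thus $W_m(\theta)\ge W_n(\theta)-LN\bar e$ for $n\le m\le N$. Every $W_m$ is nonnegative, so the left side of (7) is at least $(1-e^{-n/4})W_n(\theta)-LN\bar e$. Combine the two bounds and use $W_n\ge n\kappa_n$. ∎

## E Proof of Lemma 6

Insertion gives $G\le B$. By Assumption 3.2, $G(\cdot,x)$ is then Lipschitz with the integrable constant $H(1+B)$. Put

$$j(\theta,x)=\log p_{\theta_0}(x)-\log p_\theta(x)+G(\theta,x).$$

Its mean is $J(\theta_0,\theta)$, which is continuous in $\theta$.

For any member of the family, $\sum_i\log p_{\theta_0}(x_i)-\mathrm{ELBO}_n$ equals

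$$\mathrm{KL}(q\,\|\,\pi)+\sum_i\int\big\{\log p_{\theta_0}(x_i)-\log p_\theta(x_i)+F(\theta,r_i;x_i)\big\}\,q(d\theta).$$

Since $F\ge G$, the uniform law gives

$$W_n(\theta_0)/n\ge\mathbb E_{\theta_0}\int J(\theta_0,\theta)\,q_n^*(d\theta)-o(1).\tag{8}$$

Conversely, fix $\theta'\in\Theta$ and $q\in\mathcal Q_0$. Let each $r_i$ approach the infimum $G(\theta',x_i)$. Assumption 3.2 gives

$$W_n(\theta_0)\le\mathrm{KL}(q\,\|\,\pi)+nJ(\theta_0,\theta')+n\,\mathbb E_{\theta_0}[S+H(1+B)]\int|\theta-\theta'|\,q(d\theta).\tag{9}$$

By Assumption 3.1, $\limsup W_n/n\le\min J$. Together with (8), this shows that $W_n/n\to\min J$ and that $\mathbb E\int(J-\min J)\,dq_n^*\to0$. The first limit and Lemma 2.1 identify $\lim\kappa_n$. The second gives concentration on the minimizers. The last claim holds because both terms of $J$ are nonnegative. ∎

**A sufficient condition.** The applications use the following criterion. Suppose that $\log p_\theta(x,z)$ is continuously differentiable in $\theta$ and that, for all $\theta$ and some $c>0$,

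$$|\nabla_\theta\log p_\theta(x,z)|\le\Lambda(x,z),\qquad\log\mathbb E_\theta\big[e^{c\Lambda}\mid x\big]\le H_0(x),\qquad\sup_\theta\mathbb E_\theta H_0^2<\infty.\tag{10}$$

The Donsker–Varadhan inequality gives $\int\Lambda\,dr\le(F(\theta,r;x)+H_0(x))/c$. Taking $r=p_\theta(\cdot\mid x)$ gives Assumption 1.2 with $S=H_0/c$. Moreover, $F$ changes by at most $(S+\int\Lambda\,dr)|\theta'-\theta|$. This gives the inequality in Assumption 3.2 with $H=(1+2H_0)/c$.

## F Proof of Theorem 7

Let $Z\subset\Omega$ be the set of parameters at which some choice of local minimizers satisfies (2). Steps 1–3 show that if $Z$ is not null, then $G\equiv0$. This proves part 1.

**Step 1: analytic branches.** Fix $x$. By nondegeneracy, the derivative of $F_\eta$ in $(\theta,\eta)$ has rank $k$ on the set $\{F_\eta=0\}$. So this set is an analytic manifold of dimension $d$. Its projection to $\Omega$ is proper, by Assumption 4.1. The critical points of the projection are those where $F_{\eta\eta}$ is singular.

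By Sard's theorem, almost every $\theta$ is a regular value for every $x$. On a small ball around such a value, the stationary points form finitely many analytic branches. Along each branch, $F_{\eta\eta}$ is nonsingular with constant signature. Countably many such balls cover the regular values.

If $Z$ is not null, we can therefore find a ball $O$ and analytic branches $\eta_x(\theta)$, with $F_{\eta\eta}\succ0$, such that

$$b(\theta):=\sum_xp_\theta(x)F_\theta(\theta,\eta_x(\theta);x)$$

vanishes on a subset of $O$ of positive measure. Since $b$ is analytic, it vanishes on all of $O$.

**Step 2: the branches do not end.** Let $\theta_t$ be a segment in $\Omega$ that starts in $O$. We claim that the branches continue analytically along it, as stationary points with $F_{\eta\eta}\succ0$.

Suppose they continue for $t<T$, where $\theta_T\in\Omega$. By analytic continuation, $b$ vanishes on a neighborhood of each such $\theta_t$. The implicit function theorem gives $\nabla\eta_x=-F_{\eta\eta}^{-1}F_{\eta\theta}$. Differentiating $b=0$ then yields

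$$\sum_xp_\theta(x)\,F_{\theta\eta}F_{\eta\eta}^{-1}F_{\eta\theta}=\sum_xp_\theta(x)\big(F_{\theta\theta}+F_\theta\,s_\theta(x)^\top\big).$$

By Assumption 4.1, the right side is bounded for $t<T$. Each matrix on the left is positive semidefinite, and the weights $p_{\theta_t}(x)$ are bounded below. So each of these matrices is bounded. Equivalently,

$$|F_{\theta\eta}v|^2\le C\,v^\top F_{\eta\eta}v\qquad\text{for all }v,\text{ all }x,\text{ and all }t<T.\tag{11}$$

Choose $t_j\uparrow T$ along which each $\eta_x$ converges to a point $\eta_x^*\in\mathcal E$. This point is stationary at $(\theta_T,x)$. There $F_{\eta\eta}\succeq0$, and (11) still holds. If $F_{\eta\eta}v=0$, then (11) gives $F_{\theta\eta}v=0$, and nondegeneracy gives $v=0$. So $F_{\eta\eta}\succ0$ at the limit.

The implicit function theorem now provides a locally unique analytic branch through $\eta_x^*$, on a ball around $\theta_T$. For large $j$, it agrees with our branch near $\theta_{t_j}$. It therefore continues our branch through $T$. This proves the claim.

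**Step 3: the gap vanishes.** Along such a segment, with unit direction $u$, put

$$g(t)=\sum_xp_{\theta_t}(x)F(\theta_t,\eta_x(\theta_t);x).$$

Because $F_\eta=0$ and $b=0$, only the weights contribute to the derivative:

$$g'(t)=\sum_xp_{\theta_t}(x)\,u^\top s_{\theta_t}(x)\,F(\theta_t,\eta_x(\theta_t);x).$$

Since $F\ge0$, we get $|g'|\le Lg$, where $L$ bounds the score on the segment.

Pick $\theta_1\in O$ different from $\theta^\circ$, and follow the half-open segment from $\theta_1$ toward $\theta^\circ$. It lies in $\Omega$. By Assumption 4.3, the score is bounded on it and $g(t)\to0$ at its end. Since $g(0)\le e^{Lt}g(t)$, we obtain $g(0)=0$.

Now follow the segment from $\theta_1$ to any $\theta\in\Omega$. Then $g(t)\le e^{Lt}g(0)=0$. So $G(\theta,x)=0$ for every $x$.

**Step 4: the VB posterior.** Assume $G\not\equiv0$, so that $Z$ is null. Let $Z'$ be the set of $\theta_0\in\Theta$ that minimize $J(\theta_0,\cdot)$.

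Suppose $\theta_0\in Z'$ is interior to $\Theta$, and let $\eta_x$ attain $G(\theta_0,x)$. The smooth function

$$\theta\mapsto\mathrm{KL}(P_{\theta_0}\|P_\theta)+\sum_xp_{\theta_0}(x)F(\theta,\eta_x;x)$$

lies above $J(\theta_0,\cdot)$ and agrees with it at $\theta_0$. So its gradient vanishes at $\theta_0$, which is (2). Hence $Z'\subset Z\cup\partial\Theta$ is null. The set of minimizers of $J(\theta_0,\cdot)$ is closed, so Lemma 6 gives part 2.

For part 3, let $\Phi(\theta)=(p_\theta(x))_x$. The function $J(\theta_0,\cdot)$ depends on $\theta_0$ only through $\Phi(\theta_0)$. So $[\theta_0]$ contains a minimizer only if $\Phi(\theta_0)\in\Phi(Z')$.

By analyticity, the Fisher information is nonsingular almost everywhere. Near such a point, some $d$ coordinates $\Phi_I$ of $\Phi$ form a diffeomorphism. The set $\Phi_I(Z')\subset\mathbb R^d$ is null, being a Lipschitz image of a null set. Its preimage in that neighborhood is therefore null. A countable cover shows that, for almost every $\theta_0$, the compact set $[\theta_0]$ contains no minimizer. Apply Lemma 6 again. ∎

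## G Proof of Corollary 8

All state spaces are finite, so (10) and insertion hold with constant bounds. If no two hidden units are coupled, each factor of $p_\theta(x,z)$ involves at most one hidden unit. Then $p_\theta(z\mid x)$ is a product and $G=0$. Lemma 6 gives consistency.

Otherwise, we check Assumption 4 with $\Omega=\mathbb R^d$. Let $\eta_k\in(0,1)$ be the mean of hidden unit $k$. Then

$$F=\sum_k\{\eta_k\log\eta_k+(1-\eta_k)\log(1-\eta_k)\}-\mathbb E_\eta\log p_\theta(x,z)+\log p_\theta(x),$$

which is analytic.

*Compactness.* The entropy has infinite slope at the boundary, so the minimum over the closed cube is attained inside it. At a stationary point, $\operatorname{logit}\eta_k=\partial_{\eta_k}\mathbb E_\eta\log p_\theta(x,z)$. The right side is bounded for bounded $\theta$.

*Nondegeneracy.* For a hidden unit $j$,

$$\partial_{h_j}\mathbb E_\eta\log p_\theta(x,z)=\eta_j-\mathbb E_\eta P(v_j=1\mid v_{\mathrm{pa}(j)}).$$

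The last term depends on $\eta$ only through the parents of $j$. In a topological order, the matrix $(\partial_{h_j}\partial_{\eta_k}F)$ is therefore triangular with diagonal entries $-1$. So $F_{\theta\eta}$ is injective.

*Decoupling.* At $\theta^\circ=0$, the only stationary point is $\eta_k=1/2$, where $F=0$. Compactness and continuity give Assumption 4.3.

It remains to show that $G\not\equiv0$. Suppose a hidden unit $k$ is a parent of a hidden unit $j$. Set $w_{jk}=1$ and all other parameters to zero. Then $z_j$ and $z_k$ are dependent given $x$.

If there is no such pair, two hidden units $k,l$ share an observed child $j$. Set $w_{jk}=w_{jl}=1$ and all other parameters to zero. The coefficient of $z_kz_l$ in $\log p_\theta(z\mid x)$ is $-\{\zeta(2)-2\zeta(1)+\zeta(0)\}$, where $\zeta(u)=\log(1+e^u)$. It is nonzero by strict convexity.

In both cases $G>0$, because its infimum is attained. Theorem 7 applies. ∎

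## H Proof of Corollary 9

**The logistic model.** Let $l_\beta(z)$ be the log likelihood of the responses given $z$. It is strictly concave in $z$ and has at most linear growth. The conditional density of $z$ is bounded by a multiple of its prior density. So (10) holds with $\Lambda=C(1+z^2)$ and a small $c$. Insertion holds with $r=\mathcal N(0,1)$.

For $r=\mathcal N(\mu,\rho^2)$ and a standard normal $\varepsilon$,

$$F=\frac{\mu^2+\rho^2}{2\sigma^2}-\log\frac\rho\sigma-\frac12-\mathbb E\,l_\beta(\mu+\rho\varepsilon)+\log\mathbb E\,e^{l_\beta(\sigma\varepsilon)}.$$

Take $\Omega=\{\sigma>0\}$. Write the expectations as integrals against Gaussian densities. The function $l_\beta(z)$ is holomorphic in $\beta$ on a complex neighborhood that does not depend on the real variable $z$, and it still has linear growth there. So $F$ and $p_\theta(x)$ are analytic for $\sigma,\rho>0$.

In $(\mu,\rho)$, the function $F$ is coercive and has a positive definite Hessian. Its unique stationary point is the minimizer, which is continuous in $\theta$. This gives Assumptions 4.1 and 4.2.

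As $\sigma\to0$ with $\beta$ bounded, the representation $\mathbb Ee^{l_\beta(\sigma\varepsilon)}$ shows that the score is bounded. The choice $(\mu,\rho)=(0,\sigma)$ shows that $G\to0$. This gives Assumption 4.3. Finally, $G>0$ because $l_\beta$ is not quadratic. Theorem 7 applies.

**The Poisson model.** Put $t=\sigma^2$, $Y=\sum_jy_j$, and $b=\sum_je^{\beta^\top w_j}$. The variable $b$ is bounded above and away from zero. All moments of $Y$ are bounded on $\Theta$.

The conditional density of $z$ is proportional to $\exp(Yz-be^z-z^2/2t)$. Its normalizer is at least a constant, as we see by integrating over $[0,1]$. Take $\Lambda=C(1+Y+e^z+z^2)$. For small $c$, completing the square gives (10) with $H_0=C(1+Y^2)$. Insertion holds with $r=\mathcal N(0,1)$ and $B=C(1+Y^2)$. So Lemma 6 applies.

*Step 1: the variational score.* For $r=\mathcal N(\mu,v)$, the local ELBO is

$$Y\mu-be^{\mu+v/2}-\frac{\mu^2+v}{2t}+\frac12\log\frac vt,$$

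up to terms free of $(\mu,v,t)$. It is strictly concave in $(\mu,v)$. Let $\lambda=be^{\mu+v/2}$ at the maximum. Then $\mu=t(Y-\lambda)$ and $v=t/(1+t\lambda)$, and $\lambda$ is the unique positive root of

$$\log(\lambda/b)=t(Y-\lambda)+\frac t{2(1+t\lambda)}.\tag{12}$$

This equation implies $\min(1,be^{-t})\le\lambda\le\max(b,Y+\tfrac12)$.

By the envelope theorem, twice the derivative of the maximum in $t$ is

$$\psi=(Y-\lambda)^2-\frac\lambda{1+t\lambda}.$$

We have $|\psi|\le C(1+Y)^2$, so we may differentiate $J$ under the expectation. Fix $\beta=\beta_0$, and let $\Psi(t)=\mathbb E_{\beta_0,t}\,\psi(t)$. If $t_0$ is interior to its range and $\theta_0$ minimizes $J(\theta_0,\cdot)$, then $\Psi(t_0)=0$.

By Lemma 6, it suffices to show that $\Psi$ is analytic on $(0,\infty)$ and not identically zero. It then has finitely many zeros on a compact interval.

*Step 2: analyticity.* Put $\omega=1/t$ and $u=\log\lambda$. Equation (12) becomes

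$$K(u,\omega):=e^u-Y+\omega(u-\log b)-\frac\omega{2(\omega+e^u)}=0.$$

Fix $\omega_0>0$, with root $u_0=\log\lambda_0$. Consider

$$k(\xi,\omega)=\frac{K(u_0+\xi,\omega)-K(u_0,\omega_0)}{\omega_0+\lambda_0}$$

on the complex polydisc $|\xi|<1$, $|\omega-\omega_0|<\omega_0/2$. There $\operatorname{Re}(\omega+e^{u_0+\xi})\ge\omega_0/2$, so $k$ is holomorphic. Since $\lambda_0$ is bounded below, $|u_0|\le C(1+\lambda_0)$. Hence $k$ is bounded uniformly in $(Y,b)$. Also $k(0,\omega_0)=0$ and $\partial_\xi k(0,\omega_0)\ge1$.

Cauchy's estimates give radii $\rho_1,\rho_2>0$, independent of $(Y,b)$, such that

$$|k(\xi,\omega)-\xi\,\partial_\xi k(0,\omega_0)|\le\rho_1/2\qquad\text{for }|\xi|=\rho_1,\ |\omega-\omega_0|<\rho_2.$$

By Rouché's theorem, $k(\cdot,\omega)$ has exactly one root in $|\xi|<\rho_1$. This root is holomorphic in $\omega$. For real $\omega$ it is real, by uniqueness, and so it solves (12). Thus $\psi$ extends holomorphically to a disc that does not depend on the data, with $|\psi|\le C(1+Y)^2$.

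On this disc, the density $\sqrt{\omega/2\pi}\,e^{-\omega z^2/2}$ is holomorphic and bounded by $Ce^{-\omega_0z^2/4}$. Moreover $\mathbb E[(1+Y)^2\mid z]\le C(1+e^{2z})$. So $\Psi$ is a dominated integral of holomorphic functions, and it is analytic.

*Step 3: expansion at zero.* Differentiating (12) gives

$$\partial_t\lambda=\lambda\,\frac{Y-\lambda+\frac12(1+t\lambda)^{-2}}{1+t\lambda+\frac12t^2\lambda(1+t\lambda)^{-2}}.$$

All denominators are at least one. So the first three derivatives of $\lambda$ and $\psi$ on $[0,1]$ are bounded by a polynomial in $Y$. We may therefore take expectations of Taylor remainders.

Put $V=Y-b+\frac12$. From (12),

$$\lambda=b+t\,bV+t^2\,b\big(\tfrac12V^2-bV-\tfrac12b\big)+O(t^3).$$

It follows that $\psi=\psi_0+t\psi_1+t^2\psi_2+O(t^3)$, where

$$\psi_0=(Y-b)^2-b,\qquad\psi_1=b^2-2bV^2,\qquad\psi_2=3b^2V^2+3b^2V-bV^3-b^3.$$

Given $b$ and $z$, the count $Y$ is Poisson with mean $be^z$. So, given $b$,

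$$\mathbb E(Y-b)=b(e^{t/2}-1),\qquad\mathbb E(Y-b)^2=be^{t/2}+b^2(e^{2t}-2e^{t/2}+1),\qquad\mathbb E(Y-b)^3=b+O(t).$$

Substituting these moments, still given $b$,

$$\begin{aligned}
\mathbb E\psi_0&=t\big(\tfrac12b+b^2\big)+t^2\big(\tfrac18b+\tfrac74b^2\big)+O(t^3),\\
\mathbb E\psi_1&=-\big(\tfrac12b+b^2\big)-2t\,(b^2+b^3)+O(t^2),\\
\mathbb E\psi_2&=2b^3-\tfrac14b^2-\tfrac18b+O(t).
\end{aligned}$$

Combining the three terms and averaging over the covariates gives

$$\Psi(t)=-\tfrac12\,\mathbb E[b^2]\,t^2+O(t^3).$$

So $\Psi$ is not identically zero. ∎

## I Proof of Corollary 10

Because $f$ is bounded,

$$\big|\log\{p_\theta(z\mid x)/\nu(z)\}\big|\le C(1+|x|).\tag{13}$$

So (10) holds with $\Lambda=C(1+|x|)(1+|z|)$ and $H_0=C(1+|x|)^2$.

Let $\varepsilon=x-f_\theta(z)$. The score satisfies $|s_\theta|\le C\,\mathbb E_\theta[(1+|z|)|\varepsilon|\mid x]$. Under $P_\theta$, the vectors $z$ and $\varepsilon$ are independent standard normals. Jensen's inequality then gives Assumption 1.3.

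Symmetry and deletion are immediate. For insertion, apply the same encoder to the new observation. By (13) and the bound on the encoders, $B$ can be taken polynomial in $|x|$.

Suppose $f_{\theta^\circ}$ is constant. Then $F(\theta^\circ,\nu;x)=0$. The bound (9) with $\theta_0=\theta'=\theta^\circ$ uses only $r_i=\nu$, which the family allows. So $\theta^\circ$ is tight.

Now suppose $f_{\theta_1}$ is not almost everywhere constant. Our family is contained in the product family whose local factors are all Gaussians. The lower bound (8) holds for any member of that larger family. So if $\theta_1$ were tight, some $\theta\in[\theta_1]$ would have $G(\theta,x)=0$ for almost every $x$.

By Pinsker's inequality, $p_\theta(\cdot\mid x)$ would then be a limit of Gaussians in total variation, and hence Gaussian. By (13) it would equal $\nu$. So $x$ and $z$ would be independent under $\theta$. This makes $f_\theta$ constant almost everywhere and gives $P_\theta$ the covariance $I$. But $P_{\theta_1}$ has covariance $I+\operatorname{Cov}f_{\theta_1}(z)\ne I$.

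Thus $\theta_1$ is not tight, and Theorem 4.3 completes the proof. ∎
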